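# Depth vs cancellation: the effective dimension of a sum of hierarchical functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear combination of binary-tree compositions with smooth nodes is learned at the rate of a function of two variables. We ask what happens when only the linear combination is known to be smooth, so that its terms may be rough and cancel each other. We determine the answer for every binary tree, every number $K\ge2$ of terms and every integer smoothness $m\geq 1$. The metric entropy and the fat-shattering dimension are of exact order $\epsilon^{-\kappa/m}$, where $\kappa$ is the largest number of variables on which the tree induces fewer than $K$ pairs of sibling leaves. For two terms, $\kappa$ is the depth of the tree plus one. For the balanced tree on $d$ variables, $\kappa$ grows like $K\log(d/K)$, and the full curse of dimensionality returns at exactly $d/2+1$ terms. The same method shows that smooth Kolmogorov superpositions with $K$ terms have effective dimension at most $2K-1$, whatever their number of variables.

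## 1 Introduction

Poggio, Anselmi and Rosasco [1] explain the advantage of deep networks through compositional functions such as

$$h_3\big(h_{21}(h_{11}(x_1,x_2),h_{12}(x_3,x_4)),\,h_{22}(h_{13}(x_5,x_6),h_{14}(x_7,x_8))\big).\tag{1}$$

Two details of their account motivate this paper. Their deep network is described as using a *linear combination* of such terms (Section 5.1 there). Their Theorem 5 bounds the derivatives of the *target*, and states no such bound for the constituents $h$.

Together these details describe a natural class: the smooth functions that are sums of $K$ terms like (1), with merely continuous nodes. Kolmogorov's superposition theorem [2] shows that the class contains every smooth function of $d$ variables once $K\ge2d+1$. We compute its complexity for all $K\ge2$.

## 2 Summary of argument

The question is how many variables a smooth sum of $K$ hierarchies effectively has. Call a pair of sibling leaves a *cherry*. The answer is

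$$\kappa_K(T)=\max\{\,|S| : \text{the tree induced by } T \text{ on the variables } S \text{ has fewer than } K \text{ cherries}\,\}.\tag{2}$$

The argument has three steps.

- *Cancellation creates dimensions.* One real number can carry both an address and an amplitude up the tree. The address makes each term rough. If there are $q$ cherries, a finite difference of $q+1$ terms cancels the roughness and leaves an arbitrary array of smooth bumps (Theorem 1).
- *$K$ terms cannot do this for $K$ cherries.* Given $K$ disjoint subtrees, we assign one to each term. The sum can then be reconstructed from restrictions in which at least one subtree has a single free variable. We repeat until at most $\kappa_K(T)$ variables remain (Theorem 2).
- *The two bounds match*, without logarithmic factors (Theorem 3).

For the balanced tree with $d=2^L$ leaves, Equation (2) gives

$$\kappa_K=1+\sum_{j=0}^{L-1}\min(2^j,K-1).\tag{3}$$

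For a $32\times32$ image, so that $d=1024$, the values are as follows.

| terms $K$ | 2 | 3 | 5 | 9 | 33 | 513 |
|---|---|---|---|---|---|---|
| effective dimension $\kappa_K$ | 11 | 20 | 36 | 64 | 192 | 1024 |

If the smoothness bound is placed on the nodes instead, every entry in the second row is 2.

## 3 Previous work

The theory that followed [1] assumes regularity node by node. This holds for approximation by deep networks [3], for regression [4, 5], for tree tensor networks [6] and for recent extensions [7, 8]. Under that assumption a fixed number of terms affects only constants. Dimension-free rates for Kolmogorov–Arnold networks likewise assume regular constituents [9, 10], and they fail on full Sobolev balls [11]. These results give no upper bound for our class, and their lower bounds do not detect cancellation.

Two lines of work are closer to our question. Farhoodi et al. [12] characterize locally the analytic functions computed by one tree, and explicitly set sums aside. For sums of ridge functions, Buhmann and Pinkus [13] and Aliev and Ismailov [14] ask whether smoothness passes from the sum to the terms. It does, up to a polynomial [14]. We know of no earlier nontrivial entropy estimate for smooth sums of a few trees with unrestricted continuous nodes.

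Several of our tools are classical.

- The comparison of superpositions by entropy goes back to Vitushkin and Kolmogorov [15, 16].
- Encoding a cell of the cube by an address is Kolmogorov's idea [2].
- Extracting a coefficient of a polynomial from a few of its values is the interpolation device credited to Ben-Or in [17].
- Annihilating a sum with one difference operator per term is standard for ridge functions.
- Our approximants use the hierarchical tensor format [18], in which [6] encodes compositions with regular nodes.

The main new difficulty is that our difference operators depend on the unknown terms and have no regularity. Lemma 3 replaces them by operators with short descriptions.

## 4 Trees, sections and complexity

**Trees.** For $S\subset\{1,\dots,d\}$ let $X_S=[0,1]^S$. A *tree* on $S$ is a rooted tree whose leaves are the elements of $S$ and whose internal nodes have two children. We identify a node $v$ with the set of leaves below it and write $v',v''$ for its children. A cherry is a node with $|v|=2$. Distinct cherries are disjoint, and every internal node contains a cherry. The root is at level 0, and the *depth* is the largest level of a leaf. For nonempty $R\subset S$, the *induced tree* $T|R$ has as nodes the nonempty sets $v\cap R$.

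**Hierarchical functions.** Assign a continuous function $u_{\{i\}}(x_i)$ to each leaf. At each internal node put

$$u_v(x_v)=h_v\big(u_{v'}(x_{v'}),u_{v''}(x_{v''})\big),$$

where $h_v:\mathbb R^2\to\mathbb R$ is continuous. The function obtained at the root is a *$T$-function*. Scalar multiples of $T$-functions are $T$-functions, so linear combinations are simply sums.

**Sections.** A *section* of a function is obtained by fixing some of its variables. A section of a $T$-function with free variables $R$ is a $(T|R)$-function. Conversely, a $(T|R)$-function is a $T$-function that ignores the other variables.

**The class.** Fix an integer $m\ge1$. We write $\|g\|$ for the sup norm. We write $\|g\|_m$ for the $W^m_\infty$ norm, the largest sup norm of a partial derivative of order at most $m$. Taking a section does not increase it. For trees $T_1,\dots,T_K$ on $\{1,\dots,d\}$ define

$$\mathcal F(T_1,\dots,T_K)=\{f=f_1+\dots+f_K:\ f_k\text{ is a }T_k\text{-function},\ \|f\|_m\le1\}.$$

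When all the trees equal $T$ we write $\mathcal F_K(T)$. Throughout, $K\ge2$ and $d\ge3$. The domain is the cube, rather than the ball used in [1]. Unless we say otherwise, constants may depend on $d$, $K$ and $m$.

**Complexity.** The entropy $H(\epsilon)$ of a class is the logarithm of the least number of sup-norm balls of radius $\epsilon$ that cover it. The fat-shattering dimension $V(\gamma)$ is the largest number of points on which, for suitable thresholds, the class realizes every sign pattern with margin $\gamma$. Functions realizing different patterns are at least $2\gamma$ apart, so

$$V(\gamma)\log2\le H(\gamma/2).\tag{4}$$

We use the theorem of Kolmogorov and Tikhomirov [15] that the unit ball of $W^m_\infty([0,1]^r)$ has entropy of order $\epsilon^{-r/m}$.

**Definition 1.** *A nonempty set $S$ is* reducible *if there are pairwise disjoint sets $v_1,\dots,v_K$ such that $v_k$ is an internal node of $T_k|S$. The number $\kappa(T_1,\dots,T_K)$ is the largest size of a set that is not reducible.*

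When all the trees equal $T$, a set $S$ is reducible exactly when $T|S$ has at least $K$ cherries, and we recover (2). A reducible set has at least four elements, so $\kappa\ge3$.

## 5 Why the number of terms matters

### 5.1 Cancellation creates dimensions

Let $\kappa=\kappa_K(T)$. Choose $S$ with $|S|=\kappa$ such that $T|S$ has $q\le K-1$ cherries, and relabel so that $S=\{1,\dots,\kappa\}$. Fix a $C^\infty$ function $\varphi:\mathbb R\to[0,1]$, supported in $[\frac14,\frac34]$, with $\varphi(\frac12)=1$. For an integer $N\ge1$ and signs $\xi_z=\pm1$, indexed by $z\in\{0,\dots,N-1\}^S$, let

$$f_\xi(x)=\sum_z\xi_z\prod_{i\in S}\varphi(Nx_i-z_i).\tag{5}$$

**Proposition 1.** *Every $f_\xi$ is a sum of $q+1$ functions computed by the tree $T|S$.*

*Proof.* We use three continuous functions on $\mathbb R$.

- The staircase $A$ equals $j$ on $[j,j+\frac34]$ for each integer $j$, and is linear in between.
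- The tooth $\pi$ has period 1. It equals $y$ for $y\in[0,\frac12]$, vanishes on $[\frac34,1]$, and is linear in between.
- The periodic bump is $\beta(y)=\sum_{j\in\mathbb Z}\varphi(y-j)$.

Fix $t\in[0,\frac12]$. We give each node of $T|S$ an *address* $\alpha_v$ and an *amplitude* $p_v$. At a leaf,

$$\alpha_{\{i\}}=N^{i-1}A(Nx_i),\qquad p_{\{i\}}=\beta(Nx_i).$$

At an internal node,

$$y_v=\alpha_{v'}+\alpha_{v''}+\theta_v\,p_{v'}p_{v''},\qquad \alpha_v=A(y_v),\qquad p_v=\pi(y_v),$$

where $\theta_v=t$ if $v$ is a cherry and $\theta_v=1$ otherwise. Each node passes one number to its parent, namely $x_i$ or $y_v$, and $y_v$ is a continuous function of the two numbers received. At every node,

$$\alpha_v\notin\mathbb Z\ \Longrightarrow\ p_v=0.\tag{6}$$

Now fix $x$ and let $t$ vary in $[0,\frac12]$. Let $q_v$ be the number of cherries contained in $v$, and let $B_v=\prod_{i\in v}\beta(Nx_i)$. We claim that

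1. $\alpha_v$ does not depend on $t$;
2. $p_v$ is a polynomial in $t$ of degree at most $q_v$, whose coefficient of $t^{q_v}$ is $B_v$;
3. if $B_v\ne0$, then $\alpha_v=\sum_{i\in v}N^{i-1}\lfloor Nx_i\rfloor$.

The claims hold at the leaves. Suppose that they hold for the children of $v$.

First assume that one child has a noninteger address. By (6) its amplitude vanishes for all $t$. Claim 2 for that child then gives $B_v=0$. Moreover $y_v$, and hence $\alpha_v$ and $p_v$, do not depend on $t$. Since $q_v\ge1$, all three claims hold.

Otherwise both addresses are integers. The product $\theta_vp_{v'}p_{v''}$ lies in $[0,\frac12]$, because either $\theta_v=t$ or one of the amplitudes is a value of $\pi$. Therefore

$$\alpha_v=\alpha_{v'}+\alpha_{v''},\qquad p_v=\theta_v\,p_{v'}p_{v''},$$

and the claims follow.

The integers $\sum_iN^{i-1}z_i$ are distinct, so there is a continuous $\Xi:\mathbb R\to[-1,1]$ taking the value $\xi_z$ at each of them. The function

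$$F_t=\Xi(\alpha_S)\,p_S$$

is a $(T|S)$-function. By the claims, $F_t(x)$ is a polynomial in $t$ of degree at most $q$, and its coefficient of $t^q$ is $f_\xi(x)$. A finite difference of order $q$ gives

$$f_\xi=\frac{(2q)^q}{q!}\sum_{k=0}^q(-1)^{q-k}\binom qk F_{k/(2q)}.\qquad\square$$

The bumps in (5) have disjoint supports, so $\|f_\xi\|_m\le N^m\|\varphi\|_m^m$. With $\gamma_0=\|\varphi\|_m^{-m}$, all the functions $\gamma_0N^{-m}f_\xi$ belong to $\mathcal F_K(T)$. At the $N^\kappa$ centers of the bumps they realize every sign pattern with margin $\gamma_0N^{-m}$. This proves the lower bound.

**Theorem 1.** *For $0<\gamma\le\gamma_0$, where $\gamma_0$ depends only on $m$, the class $\mathcal F_K(T)$ satisfies*

$$V(\gamma)\ge\big\lfloor(\gamma_0/\gamma)^{1/m}\big\rfloor^{\kappa_K(T)}.$$

### 5.2 Cancellation cannot create more

In this section the trees $T_1,\dots,T_K$ may differ. We start from univariate interpolation with weights of total mass close to one. The proof is in Appendix A.1.

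**Lemma 1.** *There is $c\ge1$, depending only on $m$, with the following property. Let $N\ge cd$ be an integer, and put*

$$G=\{0,\tfrac1N,\dots,1\},\qquad\lambda=1+\tfrac1{2d},\qquad\rho=2(cd/N)^m.$$

*There is a continuous map $b:[0,1]\to\mathbb R^G$, polynomial of degree at most $m$ between grid points, such that*

1. *$b(s)$ is the unit vector $e_s$ for $s\in G$;*
2. *$b(t)$ has at most $2m$ nonzero entries, and $\sum_s|b_s(t)|\le\lambda$;*
3. *$|g(t)-\sum_sb_s(t')g(s)|\le\rho\|g\|_m$ for all $g\in W^m_\infty[0,1]$, whenever $|t-t'|\le N^{-m}$.*

#### 5.2.1 Compressing one subtree

Consider a tree with continuous node functions $u_v$. For each node, choose a minimum point and a maximum point of $u_v$ in $X_v$. Join them by a path that changes the coordinates one at a time, each of them once. The path lies in $|v|$ lines

$$\ell_{v,i}:[0,1]\to X_v,\qquad i\in v,$$

where $\ell_{v,i}(t)$ has $i$-th coordinate $t$ and its other coordinates are constant. By the intermediate value theorem, *$u_v$ takes all of its values on these lines.*

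We define weights $w_v(x_v)\in\mathbb R^{v\times G}$ from the leaves upward. For $\mu=(i,s)\in v\times G$, write $\ell_v(\mu)=\ell_{v,i}(s)$. At a leaf put $w_{\{i\}}=b(x_i)$.

At an internal node, for each $\mu\in v'\times G$ and $\nu\in v''\times G$, choose $i\in v$ and $t\in[0,1]$ with

$$u_v\big(\ell_{v,i}(t)\big)=u_v\big(\ell_{v'}(\mu),\ell_{v''}(\nu)\big).\tag{7}$$

Round $t$ to the nearest multiple $t'$ of $N^{-m}$, and put $a_{\mu\nu}=e_i\otimes b(t')$. We call $(a_{\mu\nu})$ the *table* of $v$. Define

$$w_v=\sum_{\mu,\nu}w_{v',\mu}\,w_{v'',\nu}\,a_{\mu\nu},\qquad
(P_vg)(x_v)=\sum_{\mu\in v\times G}w_{v,\mu}(x_v)\,g\big(\ell_v(\mu)\big).\tag{8}$$

If $g$ has further variables, $P_v$ treats them as parameters.

Let $n_v=2|v|-1$ be the number of nodes in the subtree of $v$. By induction,

$$\sum_\mu|w_{v,\mu}|\le\lambda^{n_v}<3.\tag{9}$$

Each pair of leaves is separated at exactly one node, so the tables in the subtree have $\binom{|v|}2(N+1)^2$ entries in all. Each entry has at most $d(N^m+1)$ possible values. Thus, however rough the node functions are,

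$$\log\#\{\text{possible maps }w_v\}\le d^2(N+1)^2\log\big(d(N^m+1)\big).\tag{10}$$

The operator $P_v$ reproduces every smooth function that is *nearly* a function of $u_v$.

**Lemma 2.** *Let $g\in W^m_\infty(X_v)$, and suppose that $|g(x)-g(\tilde x)|\le\omega$ whenever $u_v(x)=u_v(\tilde x)$. Then*

$$\|g-P_vg\|\le6d\,(\omega+\rho\|g\|_m).$$

*Proof.* Put $E=\omega+\rho\|g\|_m$. We prove the stronger bound $n_v\lambda^{n_v}E$ by induction. For a leaf it follows from Lemma 1.

Let $v$ be internal. With $x_{v''}$ fixed, $g$ satisfies the hypothesis for $u_{v'}$, and symmetrically for $u_{v''}$. By the induction hypothesis and (9),

$$\|g-P_{v'}P_{v''}g\|\le\|g-P_{v'}g\|+\lambda^{n_{v'}}\|g-P_{v''}g\|\le(n_v-1)\lambda^{n_v-1}E.$$

To pass from $P_{v'}P_{v''}g$ to $P_vg$, we replace each value $g(\ell_{v'}(\mu),\ell_{v''}(\nu))$ by $\sum_sb_s(t')\,g(\ell_{v,i}(s))$. By (7), the first quantity is within $\omega$ of $g(\ell_{v,i}(t))$. By Lemma 1, the second is within $\rho\|g\|_m$ of it. The weights of these values have total mass at most $\lambda^{n_v-1}$, so the replacement costs at most $\lambda^{n_v-1}E$. $\square$

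#### 5.2.2 One subtree for each term

Let $f=f_1+\dots+f_K$ on $X_S$, where $f_k$ is a $(T_k|S)$-function and $\|f\|_m\le1$. Suppose that $S$ is reducible, with nodes $v_1,\dots,v_K$. Let $P_k$ and $w_k$ be the operator and the weights (8) at $v_k$, built from the node functions of $f_k$.

We cannot apply Lemma 2 to $f_k$, which need not be smooth. Nor can we usefully apply it to $f$, which need not be close to a function of any one node. We apply it to suitable differences of $f$.

**Lemma 3.** $\ \big\|(I-P_1)\cdots(I-P_K)f\big\|\le(48d)^K\rho.$

*Proof.* Let $u_k$ be the node function of $f_k$ at $v_k$. Choose one point in each level set of $u_k$. Let $R_k$ be the operator that replaces the argument $x_{v_k}$ by the chosen point of its level set. No regularity of this choice is needed.

The term $f_k$ depends on $x_{v_k}$ only through $u_k$, so $R_kf_k=f_k$. Operators with different indices commute, because the sets $v_k$ are disjoint. Hence

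$$(I-R_1)\cdots(I-R_K)f=0.\tag{11}$$

We exchange $R_k$ for $P_k$ one index at a time. Put

$$\delta_j=\Big\|\prod_{k\le j}(I-P_k)\prod_{k>j}(I-R_k)f\Big\|,$$

so that $\delta_0=0$. For $1\le j\le K$ consider

$$g=\prod_{k<j}(I-P_k)\prod_{k>j}(I-R_k)f,$$

and fix all variables outside $v_j$. By (9), $g$ is then a finite linear combination of sections of $f$, with coefficients of total mass at most $4^{K-1}$. Its $W^m_\infty(X_{v_j})$ norm is therefore at most $4^{K-1}$.

Also $\|g-R_jg\|\le\delta_{j-1}$, so $g$ varies by at most $2\delta_{j-1}$ on each level set of $u_j$. Lemma 2 gives

$$\delta_j\le12d\,\delta_{j-1}+6d\,4^{K-1}\rho.$$

It follows that $\delta_K\le4^{K-1}(12d)^K\rho$. $\square$

Expanding the product shows that $f$ is within $(48d)^K\rho$ of

$$\sum_{\emptyset\ne J\subset\{1,\dots,K\}}(-1)^{|J|+1}\sum_{\substack{(i_k,s_k)\in v_k\times G\\ k\in J}}\ \prod_{k\in J}w_{k,(i_k,s_k)}(x_{v_k})\ \ f_{J,\mathbf i}\big((s_k)_{k\in J},\,x_{\rm rest}\big).\tag{12}$$

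Here $\mathbf i=(i_k)_{k\in J}$, and $f_{J,\mathbf i}$ is the section of $f$ in which each block $v_k$, $k\in J$, is restricted to the line $\ell_{v_k,i_k}$. The variables outside these blocks are denoted by $x_{\rm rest}$.

There are at most $\prod_k(1+|v_k|)\le d^K$ such sections. Each has fewer variables than $f$. Each has $W^m_\infty$ norm at most one and is a sum of $K$ functions on the induced trees. The step can therefore be repeated.

#### 5.2.3 Repeating the reduction

**Theorem 2.** *Let $\kappa=\kappa(T_1,\dots,T_K)$ and $0<\epsilon<1$. Then*

1. *the class $\mathcal F(T_1,\dots,T_K)$ has entropy $H(\epsilon)\le C\epsilon^{-\kappa/m}$;*
2. *each of its members is uniformly within $\epsilon$ of a feedforward network of ramp and square units, with at most $C\epsilon^{-\kappa/m}$ nonzero weights and with depth bounded independently of $\epsilon$.*

*Proof.* Every set with more than $\kappa$ elements is reducible. For each such set fix nodes $v_1,\dots,v_K$, independently of $f$. Apply (12) to $f$, then to its sections, and so on. Stop at sections with at most $\kappa$ variables, which we call *terminal*. The recursion has depth $D\le d$ and contains at most $2d^{KD}$ sections. Its shape, including the sets of free variables, does not depend on $f$.

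Suppose that each terminal section is approximated within $3d\rho$. Substitute the approximants into (12), working back to $f$. By (9), an error $\eta$ in the sections changes (12) by at most $\sum_J3^{|J|}\eta\le4^K\eta$. With Lemma 3, the final error is at most

$$(48d)^K\rho\sum_{j=0}^D4^{Kj}\le2\cdot4^{KD}(48d)^K\rho.\tag{13}$$

Choose $N$ of order $\epsilon^{-1/m}$ so that this is at most $\epsilon$.

*Entropy.* Approximate each terminal section by an element of a fixed $\rho$-net of the Sobolev ball. By [15], the logarithm of the size of this net is at most $CN^\kappa$. The final approximant is determined by the chosen net elements and by the maps $w_k$. The positions of the lines need not be recorded, since they enter (12) only through the sections. By (10),

$$H(\epsilon)\le C\,(N^\kappa+N^2\log N)\le C'N^\kappa,$$

where we used $\kappa\ge3$.

*Networks.* This time approximate a terminal section $g$ on $X_S$ by

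$$\sum_{s\in G^S}g(s)\prod_{i\in S}b_{s_i}(x_i).$$

Applying Lemma 1 one coordinate at a time bounds the error by $3d\rho$. This approximant is a multilinear form in the vectors $b(x_i)$, computed with $O(N^\kappa)$ additions and multiplications.

Suppose inductively that the approximant of $f_{J,\mathbf i}$ is a multilinear form $M_{J,\mathbf i}$ in the vectors $b(x_i)$ of its free variables. Since $b(s)=e_s$ on the grid, the whole sum over $(s_k)_{k\in J}$ in (12) is a *single* evaluation of $M_{J,\mathbf i}$. In that evaluation the vector $(w_{k,(i_k,s)})_{s\in G}$ takes the place of $b(x_{i_k})$.

By (8), $w_k$ is multilinear in the vectors $b(x_i)$, $i\in v_k$, and costs $O(d^2N^2)$ operations. The new approximant is therefore multilinear as well. The whole recursion costs $O(N^\kappa)$ operations, arranged in a bounded number of layers of linear combinations and products.

Finally, each entry of $b(t)$ is a linear combination of $1$ and the functions $(t-s)_+^r$, with $s\in G$ and $1\le r\le m$. Thus the vectors $b(x_i)$ cost $O(dN^2)$ weights. Products are computed by square units, through $4ab=(a+b)^2-(a-b)^2$. $\square$

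### 5.3 The effective dimension

Theorems 1 and 2 together give the main result.

**Theorem 3.** *Let $T$ be any binary tree on $d\ge3$ variables, let $K\ge2$ and $m\ge1$, and let $\kappa=\kappa_K(T)$ be given by (2). Then*

1. *the class $\mathcal F_K(T)$ satisfies, as $\epsilon\to0$,*
$$H(\epsilon)\asymp V(\epsilon)\asymp\epsilon^{-\kappa/m};$$
2. *for regression from $n$ independent examples, with uniform inputs and standard Gaussian noise,*
$$\inf_{\hat f}\ \sup_{f\in\mathcal F_K(T)}\mathbb E\|\hat f-f\|_{L_2}^2\asymp n^{-2m/(2m+\kappa)}.$$

*Proof.* Part 1 follows from Theorem 1, Theorem 2 and (4).

For part 2 we use two standard results. A uniformly bounded class with entropy $O(\epsilon^{-a})$ has minimax squared $L_2$ risk $O(n^{-2/(2+a)})$ in this model [19]. This gives the upper bound.

For the lower bound, apply Assouad's lemma [20, Chapter 2] to the functions $\gamma_0N^{-m}f_\xi$. They form a hypercube with $N^\kappa$ disjointly supported coordinates. Changing one sign gives squared $L_2$ distance of order $N^{-2m-\kappa}$, and Kullback–Leibler divergence of order $nN^{-2m-\kappa}$. For $N=\lceil n^{1/(2m+\kappa)}\rceil$ the divergence is bounded, so the risk is at least a constant times $N^{-2m}$. $\square$

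It remains to evaluate (2).

**Proposition 2.**

1. *For every tree, $\kappa_2(T)=1+\operatorname{depth}(T)$.*
2. *$\kappa_K(T)=d$ if and only if $K$ exceeds the number of cherries of $T$.*
3. *For the balanced tree with $d=2^L$ leaves, $\kappa_K$ is given by (3). In particular, if $K-1\le d/2$ is a power of two,*
$$\kappa_K=(K-1)\Big(1+\log_2\frac d{K-1}\Big).$$

*Proof.* Part 2 is immediate from (2).

Suppose that $T|S$ has fewer than $K$ cherries. Its internal nodes at level $j$ are disjoint and each contains a cherry, so there are at most $\min(2^j,K-1)$ of them. A binary tree has one more leaf than it has internal nodes, and $T|S$ is no deeper than $T$. Hence

$$|S|\le1+\sum_{0\le j<\operatorname{depth}(T)}\min(2^j,K-1).\tag{14}$$

For equality in part 1, take a deepest leaf and one leaf from each subtree hanging off its path to the root.

For equality in part 3, mark $\min(2^j,K-1)$ nodes at each level $j<L$. Do this so that parents of marked nodes are marked, and every marked node above level $L-1$ has a marked child. This is possible because the counts are nondecreasing and at most double from one level to the next. Let $S$ contain one leaf from each unmarked child of a marked node. The internal nodes of $T|S$ correspond to the marked nodes, and its cherries correspond to those at level $L-1$. $\square$

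**Remarks**

- The shattering in Theorem 1 uses threshold zero. Any family of networks that approximates all of $\mathcal F_K(T)$ within $\epsilon$ therefore has VC-dimension at least of order $\epsilon^{-\kappa/m}$, whatever its architecture or nonlinearity.
- For the balanced tree, the number of weights in Theorem 2 is at most $d^{O(K^3\log d)}\epsilon^{-\kappa/m}$ (Appendix A.2). For fixed $K$, no factor exponential in $d$ is hidden in the constant.
- Bounding the size of the terms would not change Theorem 3. The terms that represent $\gamma_0N^{-m}f_\xi$ in Proposition 1 are uniformly $O(N^{-m})$.

## 6 A more general setting: different trees and Kolmogorov sums

The terms of a sum may group the variables in different and unknown ways. For balanced trees this changes the exponent by at most a factor of two.

**Corollary 1.** *Let $d=2^L$, and let $\kappa_K$ be given by (3). Consider all $f$ with $\|f\|_m\le1$ that are sums of $K$ balanced-tree functions, each with its own ordering of the variables. For small $\epsilon$ this class satisfies*

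$$c\,\epsilon^{-\kappa_K/m}\le H(\epsilon)\le C\epsilon^{-\kappa_{2K-1}/m},\qquad\text{where }\ \kappa_{2K-1}<2\kappa_K.$$

*Proof.* The lower bound follows from Theorem 3.

Suppose that every $T_k|S$ has at least $2K-1$ cherries. We can then choose disjoint cherries greedily, one from each tree, because the earlier choices cover at most $2K-2$ variables and so meet at most $2K-2$ cherries of the next tree. Thus $S$ is reducible. It follows that

$$\kappa(T_1,\dots,T_K)\le\max_k\kappa_{2K-1}(T_k).$$

Apply Theorem 2 to each of the finitely many choices of trees. The last inequality of the statement follows from (3). $\square$

Kolmogorov's own terms are compatible with every tree. For them the dependence on $d$ disappears from the exponent.

**Corollary 2.** *Consider all functions*

$$f(x)=\sum_{k=1}^K\chi_k\Big(\sum_{i=1}^d\psi_{ki}(x_i)\Big),\qquad\|f\|_m\le1,$$

*where $\chi_k$ and $\psi_{ki}$ are arbitrary continuous functions that may depend on $f$. Both conclusions of Theorem 2 hold for this class with $\kappa=\min(d,2K-1)$.*

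*Proof.* Every section of a term has the same form as the term, so it is a $T$-function for every tree $T$ on its free variables. Whenever a section has at least $2K$ variables, fix a tree on them with at least $K$ cherries and apply Lemma 3. The recursion in Theorem 2 then stops at $2K-1$ variables or fewer, and the rest of its proof is unchanged. $\square$

Linear growth in $K$ is unavoidable. By Kolmogorov's theorem [2], $2r+1$ such terms represent every continuous function of $r$ variables. The class therefore contains the Sobolev ball in $\min(d,\lfloor(K-1)/2\rfloor)$ variables.

## 7 Remarks on order, depth and regularity

- It is conjectured in [1] that the order of a hierarchy, meaning the number of inputs per node, is the main determinant of sample complexity. For targets with regular nodes this is confirmed by [3, 4, 5]. For smooth sums it is not enough. Every tree in this paper has order two, yet with two terms the effective dimension is the depth plus one. It ranges from $1+\log_2d$ for the balanced tree to $d$ for the chain $h(\cdots h(h(x_1,x_2),x_3)\cdots,x_d)$, with a different $h$ at each node.

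- Roughness cannot be removed by a better choice of representation. Sums of a bounded number of binary trees, with nodes bounded in $W^m_\infty$, have entropy $O(\epsilon^{-2/m})$. Since $\kappa\ge3$, no such family contains $\mathcal F_K(T)$.

- Addition matters in Theorem 2. The *product* of the two $T$-functions $\Xi\big(\sum_iN^{i-1}A(Nx_i)\big)$ and $\prod_i\beta(Nx_i)$ equals (5) with all $d$ variables. Smooth products of two hierarchies therefore have effective dimension $d$ on every tree.

- Theorem 3 is exact, whereas Section 6 determines exponents only up to constant factors. We do not know the exact exponent for Kolmogorov sums, or for a general list of different trees.

## Appendices

### A.1 Interpolation with almost positive weights

We prove Lemma 1. Let $l_0,\dots,l_{m-1}$ be the Lagrange polynomials for the points $0,\dots,m-1$. The function $\sum_j|l_j(y)|$ is Lipschitz on $[-1,1]$ and equals 1 at $y=0$. It is therefore at most $1+c_0|y|$ there, for an integer $c_0\ge1$ depending only on $m$. Put $M=2c_0d$ and $c=4mc_0$, so that $N\ge2mM$.

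For $s\in G$, let $L_sg$ be the polynomial interpolating $g$ at the points $s\pm jM/N$, $0\le j<m$. The sign is $+$ if $s\le\frac12$ and $-$ otherwise, so all these points lie in $G$.

Let $|t-s|\le1/N$. The weights of $L_sg(t)$ have total mass at most $1+c_0/M=\lambda$. The $j$-th interpolation point is within $(j+1)M/N$ of $t$, so the remainder formula gives

$$|g(t)-L_sg(t)|\le(M/N)^m\|g\|_m.$$

For $t$ between consecutive grid points $s<\tilde s$, define $b(t)$ by

$$\sum_{r\in G}b_r(t)g(r)=N(\tilde s-t)\,L_sg(t)+N(t-s)\,L_{\tilde s}g(t).$$

This is a convex combination, so it obeys the same bounds on mass and error. It is continuous and piecewise polynomial of degree at most $m$. It uses at most $2m$ values of $g$, and it equals $g(s)$ at $t=s$. Finally, $|g(t)-g(t')|\le N^{-m}\|g\|_m$ when $|t-t'|\le N^{-m}$, and $(M/N)^m+N^{-m}\le\rho$. $\square$

### A.2 The size of the network for the balanced tree

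Let all the trees equal the balanced tree $T$ with $d=2^L$ leaves. If $|S|>\kappa$, the count leading to (14) shows that some level of $T|S$ has at least $K$ internal nodes. In the proof of Theorem 2, choose $v_1,\dots,v_K$ on the first such level below the root.

The preceding level has at most $K-1$ internal nodes, so this level has at most $2K-2$. Each reduction turns at least one of them into a leaf and leaves the counts on the preceding levels unchanged. After at most $K-1$ reductions, the level has fewer than $K$ internal nodes. Hence $D\le KL$.

It follows that $4^{KD}\le d^{2K^2}$, so (13) allows $N\le d^{O(K^2)}\epsilon^{-1/m}$. There are at most $2d^{K^2L}$ sections, and each contributes

$$O\big(Kd^2N^2+d^K+\kappa(N+1)^\kappa\big)$$

weights. Since $3\le\kappa\le KL$, the total is at most $d^{O(K^3\log d)}\epsilon^{-\kappa/m}$. The implied constants here depend only on $m$.
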